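# Necessary and Sufficient Conditions for Equivalence and Consistency Under Covariance Tapering of Matérn Fields

Claude

*Autonomous unpublished manuscript*

Covariance tapering makes Gaussian likelihood calculations sparse by multiplying the covariance function by a compactly supported correlation function. We study a stationary taper that is held fixed as the sample grows. The process is mean-0 Matérn with known smoothness $\nu$, observed without error in a bounded region of $\mathbb R^d$. We show that a compactly supported taper gives an equivalent Gaussian measure if and only if $d\le3$ and the taper belongs to the Sobolev space of order $2\nu+d$. Consistency requires less. In every dimension, each of the one- and two-taper estimators of the microergodic parameter is strongly consistent for all sampling designs if and only if the spectral measure of the taper gives mass $o(R^{-2\nu})$ to frequencies beyond $R$. If $d\le3$ and this mass is $o(R^{-2\nu-d/2})$, both estimators have the limiting distribution of the maximum likelihood estimator, and here $o$ cannot be replaced by $O$. The convergence results allow the range parameter to be misspecified or estimated over a compact interval.

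KEY WORDS: Equivalent Gaussian measures; Estimating equation; Fixed domain asymptotics; Microergodic parameter; Scattered data interpolation.

## 1. INTRODUCTION

This article asks which tapers can be used to estimate the covariance of a Gaussian process from irregularly spaced observations in a bounded region. Kaufman, Schervish, and Nychka (2008) proposed two tapered approximations to the likelihood, and they gave sufficient conditions for equivalence of measures and for strong consistency. For the Matérn model, we replace these with conditions on the taper that are both necessary and sufficient.

Let $Z$ be a mean-0 Gaussian process on $\mathbb R^d$, observed in a bounded set $D$ with nonempty interior. Put $s=\nu+d/2$. The Matérn covariance with variance $\sigma^2$, range $\rho$, and smoothness $\nu>0$ has spectral density $cf_\rho$, where
$$c=\sigma^2/\rho^{2\nu},\qquad f_\rho(\omega)=M_0(\rho^{-2}+|\omega|^2)^{-s},\qquad M_0=\frac{\Gamma(s)}{\pi^{d/2}\Gamma(\nu)} .$$
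The true covariance $K_0$ has parameters $c_0$ and $\rho_0$, and $\nu$ is known. When $d\le3$, the microergodic parameter $c$ can be estimated consistently, but $\sigma^2$ and $\rho$ cannot (Zhang 2004).

Earlier work bounds the spectral density of the taper pointwise:
$$f_{taper}(\omega)\le C(1+|\omega|^2)^{-s-\epsilon}.\tag{1}$$
Furrer, Genton, and Nychka (2006) introduced this condition for kriging. Kaufman et al. (2008) proved equivalence of measures and consistency of the one-taper estimator for isotropic tapers with $d\le3$ and $\epsilon>\max\{d/4,1-\nu\}$. Du, Zhang, and Mandrekar (2009) obtained asymptotic normality for $d=1$ and $\epsilon>\max\{1/2,1-\nu\}$. Wang and Loh (2011) extended asymptotic normality to $d\le3$ under a bound of the same kind, and allowed the support of the taper to shrink. Stein (2013) gave further fixed domain theory and compared tapering numerically with independent blocks. More recently, Castruccio (2026) and Simas and Wallin (2026) developed likelihood theory for spectra with power-law tails, permitting misspecification that decays fast enough at high frequencies.

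Less is known about the two-taper estimator, although it is the one that Kaufman et al. (2008) recommended. Their convergence theorem for it assumes an eigenvalue condition. They checked this condition for an exponential covariance on a line, under sampling schemes that stop short of a fixed domain, and they asked for simpler conditions. The theory of Shaby and Ruppert (2012) concerns increasing domains. To our knowledge, fixed domain consistency of this estimator has remained open, and no exact condition on the taper has been given for either estimator.

## 2. THE TAPERED LIKELIHOODS

A taper is any continuous real stationary correlation function,
$$K_{taper}(x)=\int e^{i\omega'x}\mu(d\omega),$$
so that $\mu$ is a symmetric probability measure. We do not assume isotropy, compact support, or the existence of a spectral density. Write $\bar\mu(R)=\mu\{|\omega|>R\}$ and $K_1=K_0K_{taper}$.

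A design $S=S_n$ is a set of $n$ distinct points $x_1,\dots,x_n$ of $D$. Let $\mathbf Z$ be the vector of observations, $\mathbf V_\rho$ the covariance matrix corresponding to $f_\rho$, and $\mathbf T=\{K_{taper}(x_i-x_j)\}$. With $\circ$ denoting the Schur product, put
$$\mathbf A_1=(\mathbf V_\rho\circ\mathbf T)^{-1},\qquad \mathbf A_2=(\mathbf V_\rho\circ\mathbf T)^{-1}\circ\mathbf T .$$
The one- and two-taper log-likelihoods are $-\frac12\log|c\mathbf V_\rho\circ\mathbf T|-\mathbf Z'\mathbf A_j\mathbf Z/(2c)$, for $j=1,2$. For given $\rho$ they are maximized by
$$\hat c_{n,j}(\rho)=\mathbf Z'\mathbf A_j\mathbf Z/n .\tag{2}$$
Our benchmark is the maximum likelihood estimator (MLE) with known range, $\tilde c_n=\mathbf Z'\mathbf V_{\rho_0}^{-1}\mathbf Z/n$. It is distributed as $c_0\chi^2_n/n$.

Because $f_\rho$ increases with $\rho$, the Schur product theorem shows that both estimators in (2) are nonincreasing in $\rho$. Kaufman and Shaby (2013) used the same monotonicity for the MLE. It lets us state results uniformly over an interval $[\rho_-,\rho_+]\subset(0,\infty)$, which need not contain $\rho_0$. Such results cover joint maximization over $c$ and $\rho\in[\rho_-,\rho_+]$.

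## 3. ASYMPTOTIC RESULTS

Let $G(K)$ be the mean-0 Gaussian measure with covariance $K$. Probabilities and expectations are computed under $G(K_0)$, and the taper does not depend on $n$. Appendix A collects standard facts, and Appendix B contains the proofs.

### 3.1 Tapers Giving Equivalent Measures

*Theorem 1.* Suppose that $K_{taper}$ is not identically 1. Then $G(K_0)$ and $G(K_1)$ are equivalent on the paths of $\{Z(x),x\in D\}$ if and only if $d\le3$ and
$$\sum_{k\in\mathbb Z^d}|k|^{4\nu+2d}\,\mu(k+[0,1)^d)^2<\infty .\tag{3}$$
Otherwise they are orthogonal. Condition (3) holds if $\mu$ has a density with $\int|\omega|^{4\nu+2d}f_{taper}(\omega)^2d\omega<\infty$. For compactly supported tapers the converse also holds, so (3) then says that $K_{taper}\in H^{2\nu+d}(\mathbb R^d)$.

In particular, (1) with $\epsilon>d/4$ suffices when $d\le3$, without isotropy and without $\epsilon>1-\nu$. For $d\ge4$, no nontrivial taper gives equivalence, however smooth it is. The same critical dimension governs changes of the range parameter (Anderes 2010; Bolin and Kirchner 2023; Pillai 2026).

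### 3.2 Tapers Giving Consistent Estimators

Theorem 1 marks the limit of consistency proofs that rely on equivalence of $G(K_0)$ and $G(K_1)$. The estimators remain consistent beyond that limit.

*Theorem 2.* Let $d\ge1$, and consider the condition
$$\bar\mu(R)=o(R^{-2\nu}),\qquad R\to\infty .\tag{4}$$

(a) If (4) holds, then for every sequence of designs and for $j=1,2$,
$$\sup_{\rho\in[\rho_-,\rho_+]}|\hat c_{n,j}(\rho)-c_0|\to0\quad\text{almost surely.}$$

(b) If (4) fails, there is an increasing sequence of designs, with union dense in $D$, on which both estimators fail for every fixed $\rho>0$. Specifically, $\limsup_n\hat c_{n,1}(\rho)<c_0$ almost surely, and $\hat c_{n,2}(\rho)$ does not converge in probability to any constant.

The Matérn spectral measure has tail of exact order $R^{-2\nu}$. Thus (4) asks that the taper be smoother than the process, by an arbitrarily small margin. For $\nu<1$, the usual inequalities between tails and characteristic functions show that (4) is the same as $1-K_{taper}(x)=o(|x|^{2\nu})$ as $x\to0$.

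Two ideas drive the proof. The first is the matrix inequality
$$(\mathbf V_\rho\circ\mathbf T)^{-1}\circ\mathbf T\succeq(\mathbf V_\rho\circ\mathbf T\circ\mathbf T)^{-1},\tag{5}$$
where $\succeq$ is the positive semidefinite order. By (5), the two-taper estimator is never smaller than the one-taper estimator based on $K_{taper}^2$. The expected distance between the two is therefore the difference of their means.

The second is an interpolation bound that holds however the locations cluster. Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. For a function $u$ with vector of values $u_S$ on $S$, and for a finite measure $\lambda$, define
$$\|u\|_S^2=u_S^*\mathbf V_\rho^{-1}u_S,\qquad [\lambda]=\sup_{R>0}R^{2\nu}\lambda\{\langle\omega\rangle\ge R\}.$$

*Lemma 1.* Fix an integer $r>s+1$. Let $u_\omega(x)$ be measurable in $\omega$ and smooth in $x$. Suppose that its partial derivatives in $x$ of order $m$ are bounded in modulus by $\langle\omega\rangle^m$, for $0\le m\le r$. Then for any set $S$ of $n$ points in $\mathbb R^d$ and any finite measure $\lambda$,
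$$\int\|u_\omega\|_S^2\,\lambda(d\omega)\le Cn[\lambda],$$
where $C$ depends only on $d$, $\nu$, $\rho$, and $r$.

### 3.3 Rates and Efficiency

The next theorem gives the error due to tapering. We write $\asymp$ when a ratio is eventually bounded away from 0 and $\infty$. A sequence of designs is *separated* if the distances between its points are at least a fixed positive multiple of $n^{-1/d}$, as on regular grids.

*Theorem 3.* Let $d\ge1$, $0\le\alpha<\min\{2,d\}$, and $j\in\{1,2\}$.

(a) If $\bar\mu(R)=o(R^{-2\nu-\alpha})$, then, uniformly over designs,
$$E\sup_{\rho\in[\rho_-,\rho_+]}|\hat c_{n,j}(\rho)-\tilde c_n|=o(n^{-\alpha/d}).$$
The same holds with $O$ in place of $o$ in both the hypothesis and the conclusion.

(b) If $\mu$ has a density with $f_{taper}(\omega)\asymp|\omega|^{-2\nu-d-\alpha}$ as $|\omega|\to\infty$, and the designs are separated, then $E|\hat c_{n,j}(\rho)-\tilde c_n|\asymp n^{-\alpha/d}$ for every $\rho>0$.

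*Corollary 1.* Let $d\le3$ and $\bar\mu(R)=o(R^{-2\nu-d/2})$, as is the case whenever (3) holds. Then for every sequence of designs, any statistics $\hat\rho_n\in[\rho_-,\rho_+]$, and $j=1,2$,
$$\sqrt n\{\hat c_{n,j}(\hat\rho_n)-c_0\}\to N(0,2c_0^2)\quad\text{in distribution.}\tag{6}$$
If instead the conditions of Theorem 3(b) hold with $\alpha\le d/2$, then (6) fails for both estimators at every fixed $\rho$.

### 3.4 Examples

For $k\ge1$, the Wendland taper $\phi_{d,k}$ has spectral density of exact order $|\omega|^{-d-2k-1}$ (Wendland 1998). Both estimators are therefore consistent for all designs exactly when $\nu<k+1/2$. For $d\le3$, equivalence holds exactly when $\nu<k+1/2-d/4$, and this is also the exact condition for (6) to hold for all designs.

For instance, take $d=2$, $\nu=1$, and the taper $\phi_{2,1}$. The measures are orthogonal, yet both estimators are strongly consistent and $\sqrt n$-consistent. On grids, neither has the limiting distribution of the MLE at any fixed $\rho$.

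The triangular taper $(1-|x|)_+$ on the line never satisfies (1) with $\epsilon>1-\nu$. It gives equivalence exactly when $\nu<1/4$, and consistency for all designs exactly when $\nu<1/2$.

Finally, if $d\le3$ and $f_{taper}(\omega)\asymp|\omega|^{-2\nu-3d/2}(\log|\omega|)^{-1/2}$, then (6) holds although the measures are orthogonal.

## 4. DISCUSSION

Equivalence of measures, efficiency, and consistency place successively weaker demands on a fixed taper. The two estimators are consistent for all designs under exactly the same condition, so an unbiased estimating equation does not compensate for a rough taper. It changes the form of the failure. The one-taper estimator acquires a negative bias, the two-taper estimator acquires extra variance, and Lemma B.2 bounds both effects from below by a single trace.

Some questions remain. The condition of Corollary 1 is sharp among power-law tapers, but we have not shown it to be necessary for every taper. We give no limiting distribution for $d\ge4$. Our constants depend on the taper, so the shrinking supports of Wang and Loh (2011) are not covered. Neither are unknown smoothness and measurement error.

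## APPENDIX A: SCHUR PRODUCTS AND QUADRATIC FORMS

In both appendixes, $f=f_\rho$ and $\mathbf V=\mathbf V_\rho$ for a fixed $\rho$. The positive constants $b$ and $C$ may change from line to line. They may depend on $d,\nu,D,c_0,\rho_0,\rho$, and $\mu$, but not on $n$ or the design. The ratio $f_\rho/f_{\rho_0}$ is bounded away from 0 and $\infty$, so $b\mathbf V\preceq\mathbf V_{\rho_0}\preceq C\mathbf V$.

*Schur products.* Multiplication by $\mathbf T$ in the Schur sense preserves $\succeq$. For real symmetric matrices, $\operatorname{tr}\{(\mathbf A\circ\mathbf T)\mathbf B\}=\operatorname{tr}\{\mathbf A(\mathbf B\circ\mathbf T)\}$. For positive definite $\mathbf A$,
$$\begin{pmatrix}\mathbf A&\mathbf I\\ \mathbf I&\mathbf A^{-1}\end{pmatrix}\circ\begin{pmatrix}\mathbf T&\mathbf T\\ \mathbf T&\mathbf T\end{pmatrix}=\begin{pmatrix}\mathbf A\circ\mathbf T&\mathbf I\\ \mathbf I&\mathbf A^{-1}\circ\mathbf T\end{pmatrix}\succeq0 .$$
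Hence $\mathbf A^{-1}\circ\mathbf T\succeq(\mathbf A\circ\mathbf T)^{-1}$, which gives (5). This is a case of an inequality of Choi (1974).

*Spectral matrices.* Let $e_\omega(x)=e^{i\omega'x}$. For a finite measure or density $\lambda$, let $\boldsymbol\Sigma[\lambda]$ have entries $\int e_\omega(x_i-x_j)\lambda(d\omega)$. This matrix is monotone in $\lambda$, and
$$\boldsymbol\Sigma[\lambda]\circ\boldsymbol\Sigma[\lambda']=\boldsymbol\Sigma[\lambda*\lambda'],\qquad \operatorname{tr}(\mathbf V^{-1}\boldsymbol\Sigma[\lambda])=\int\|e_\omega\|_S^2\,\lambda(d\omega).$$
Peetre's inequality $\langle\xi+\omega\rangle\le\sqrt2\langle\xi\rangle\langle\omega\rangle$ gives $f(\xi+\omega)\ge b\langle\omega\rangle^{-2s}f(\xi)$. Consequently,
$$f*\mu\ge bf,\qquad \mathbf A_1\preceq C\mathbf V^{-1},\qquad \|e_\omega u\|_S^2\le C\langle\omega\rangle^{2s}\|u\|_S^2 .\tag{A.1}$$
Fourier inversion and the Cauchy–Schwarz inequality give $|a^*u_S|^2\le C(a^*\mathbf Va)\|u\|_{H^s}^2$ for all $a\in\mathbb C^n$. Thus
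$$\|u\|_S\le C\|u\|_{H^s}.\tag{A.2}$$
Taking $u$ to be a smooth cutoff equal to 1 on $D$ shows that $\mathbf 1'\mathbf V^{-1}\mathbf 1\le C$, or equivalently $\mathbf V\succeq b\mathbf 1\mathbf 1'$.

*Tails.* Write $|\lambda|$ for total mass. Since $\langle\xi+\omega\rangle\le\langle\xi\rangle+\langle\omega\rangle$,
$$[\lambda*\lambda']\le4^\nu\big([\lambda]\,|\lambda'|+|\lambda|\,[\lambda']\big).\tag{A.3}$$
Let $\mu_{\le M}$ and $\mu_{>M}$ be the restrictions of $\mu$ to $|\omega|\le M$ and $|\omega|>M$, and put $\varepsilon(M)=\sup_{R\ge M}R^{2\nu}\bar\mu(R)$. Then $[f]<\infty$, and $[\mu_{>M}]\le4^\nu\varepsilon(M)$ for $M\ge1$.

*Gaussian polynomials.* A polynomial $Y$ of degree at most 2 in jointly Gaussian variables satisfies $(E|Y|^p)^{1/p}\le C_pE|Y|$ for every finite $p$ (Janson 1997, chaps. 5 and 6). We use two consequences for sequences of such polynomials.

(Q1) If $E|Y_n|=O(n^{-\eta})$ for some $\eta>0$, then $Y_n\to0$ almost surely, by the Borel–Cantelli lemma.

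(Q2) If $Y_n$ converges in distribution, then its moments converge. Indeed, tightness and the Paley–Zygmund inequality bound $E|Y_n|$, and hence all moments.

## APPENDIX B: PROOFS

Taylor's theorem gives the following bound, which is used repeatedly:
$$\left|\tfrac12f(\xi+\omega)+\tfrac12f(\xi-\omega)-f(\xi)\right|\le Cf(\xi)\frac{|\omega|^2}{|\xi|^2},\qquad|\omega|\le|\xi|/2 .\tag{B.1}$$

### Proof of Theorem 1

Take $\rho=\rho_0$ and, without loss of generality, $c_0=1$. Put $U=K_1-K_0$ and $\mu_k=\mu(k+[0,1)^d)$. Let $\mathcal H$ be the complex Hilbert space spanned by $Z(x)$, $x\in D$, under $G(K_0)$.

By the Feldman–Hájek theorem (Ibragimov and Rozanov 1978, chap. III), the measures are either equivalent or orthogonal. Since $f*\mu\ge bf$, they are equivalent if and only if some Hilbert–Schmidt operator $\mathcal A$ on $\mathcal H$ satisfies $(\mathcal AZ(x),Z(y))=U(x-y)$ on $D\times D$. This says that $U(x-y)$ lies in the tensor square of the reproducing kernel Hilbert space of $K_0$ on $D$. That space consists of the restrictions to $D$ of functions in $H^s(\mathbb R^d)$.

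As in Furrer et al. (2006) and Kaufman et al. (2008), we split a convolution into two regions. For a symmetric probability density $q$, put
$$m_q(R)=\int\min\{1,|\omega|^2/R^2\}\,q(\omega)\,d\omega,\qquad J_q(\xi)=\int_{|\omega|>|\xi|/2}f(\xi-\omega)q(\omega)\,d\omega .$$
By (B.1),
$$|f*q(\xi)-f(\xi)-J_q(\xi)|\le Cf(\xi)\,m_q(|\xi|).\tag{B.2}$$
If $q$ has a finite moment of order $\beta\in[0,2]$, then $m_q(R)\le C\min\{1,R^{-\beta}\}$.

*Sufficiency.* Assume $d\le3$ and (3). Let $p$ be the standard normal density and $q=p*\mu$. Then
$$\langle\xi\rangle^{2s}q(\xi)\le C\sum_k\langle k\rangle^{2s}\mu_k\langle\xi-k\rangle^{-d-1},$$
so $\langle\cdot\rangle^{2s}q\in L^2$. By the Cauchy–Schwarz inequality, $q$ has moments of all nonnegative orders below $2\nu+d/2$. These include an order in $(d/2,2]$, so $m_q(|\cdot|)\in L^2$. Also $J_q/f\le Cf*(\langle\cdot\rangle^{2s}q)$, which is in $L^2$ because $f\in L^1$. Thus $(f*q-f)/f\in L^2$ by (B.2).

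The same argument applies with $p$ in place of $q$. Subtracting gives $\{p*(f*\mu-f)\}/f\in L^2$, that is, $e^{-|x|^2/2}U(x)\in H^{2s}$. Hence some $U_1\in H^{2s}$ agrees with $U$ on $D-D$.

Let $\chi\in C_c^\infty$ equal 1 on $D$, and put $w=\langle\cdot\rangle^s|\hat\chi|$. The Fourier transform of $\chi(x)\chi(y)U_1(x-y)$ at $(\xi,\eta)$, multiplied by $\langle\xi\rangle^s\langle\eta\rangle^s$, has modulus at most
$$C\int w(\xi-\zeta)\,w(\eta+\zeta)\,\langle\zeta\rangle^{2s}|\hat U_1(\zeta)|\,d\zeta .$$
By the Cauchy–Schwarz inequality, this has $L^2(d\xi\,d\eta)$ norm at most $C\|w\|_2\|w\|_1\|U_1\|_{H^{2s}}$. So $U(x-y)$ extends from $D\times D$ to an element of $H^s\otimes H^s$, and the measures are equivalent.

*Necessity.* Assume equivalence. Now let $\chi\ge0$ be smooth and compactly supported in the interior of $D$, scaled so that $p=|\hat\chi|^2$ is a probability density. Here $\hat\chi(\xi)=\int\chi(x)e^{-i\xi'x}dx$. The density $p$ is even and rapidly decreasing, and $p(0)>0$. Put $q=p*\mu$ and
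$$X_\xi=\langle\xi\rangle^s\int\chi(x)e^{-i\xi'x}Z(x)\,dx\in\mathcal H .$$
Peetre's inequality gives $|(X_\xi,X_\eta)|\le C\langle\xi-\eta\rangle^{-d-1}$. So, for each $\xi$, the family $(X_{\xi+k})_{k\in\mathbb Z^d}$ is the image of an orthonormal basis under an operator of norm at most $C$. Since $\mathcal A$ is Hilbert–Schmidt,
$$\sum_k|(\mathcal AX_{\xi+k},X_{\xi+k})|^2\le C .$$
Now $(\mathcal AX_\xi,X_\xi)=\langle\xi\rangle^{2s}(f*q-f*p)(\xi)$. Integrating the last display over $\xi\in[0,1)^d$ gives
$$h:=(f*q-f*p)/f\in L^2 .$$
For $|\xi|\ge1$, (B.2) gives $|f*p-f|\le Cf|\xi|^{-2}$, while $m_q(|\xi|)\ge m_q(1)|\xi|^{-2}$. A second use of (B.2) yields
$$J_q(\xi)\le f(\xi)\{|h(\xi)|+Cm_q(|\xi|)\},\qquad|\xi|\ge1 .\tag{B.3}$$

If $|\omega|>R\ge1$, $|z|<1$, and $z'\omega\ge0$, then $R<|\omega+z|<2|\omega|$. Therefore $\int_{|\xi|>R}J_q\ge b\int_{|\omega|>R}q$. Integrating (B.3), we obtain
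$$\int_{|\omega|>R}q\le CR^{-2\nu}\{R^{-d/2}+m_q(R)\}.\tag{B.4}$$
Suppose that $m_q(R)=O(R^{-\beta})$ for some $\beta\ge0$. By (B.4), $q$ has a moment of order $\nu+\min\{\beta,d/2\}$. We may therefore replace $\beta$ by the smaller of this number and 2. Starting from $\beta=0$, finitely many such steps give $m_q(R)=O(R^{-\min\{2,s\}})$.

Suppose first that $d\le3$. Then $\min\{2,s\}>d/2$, so (B.3) shows that $J_q/f$ is square integrable on $|\xi|\ge1$. For large $|k|$ and $\xi\in k+[0,1)^d$,
$$J_q(\xi)\ge b\int_{|\omega-\xi|\le\sqrt d+1}q(\omega)\,d\omega\ge b\mu_k\int_{|z|\le1}p(z)\,dz .$$
This proves (3).

Suppose next that $d\ge4$. Since $p$ is even, $\bar\mu(R)\le2\int_{|\omega|>R}q=O(R^{-2\nu-2})$. Let $\psi\ge0$ be smooth, radial, nonzero, and supported in $1\le|z|\le2$. Define the even nonnegative function
$$\Psi_R(y)=\int\psi(z+y)\,R^{2s}(f*p)(Rz)\,dz .$$
A change of variables and the Cauchy–Schwarz inequality give
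$$\int\{\Psi_R(\omega/R)-\Psi_R(0)\}\,\mu(d\omega)=R^{2\nu}\int\psi(\xi/R)f(\xi)h(\xi)\,d\xi=o(R^{-d/2}).\tag{B.5}$$
Because $(f*p)/f\to1$ at infinity, $\Psi_R$ converges in $C^2(|y|\le1/2)$ to the radial function $\Psi(y)=M_0\int\psi(z+y)|z|^{-2s}dz$. The Laplacian of $|z|^{-2s}$ is $2s(2\nu+2)|z|^{-2s-2}>0$. Hence the Hessian of $\Psi$ at 0 is a positive multiple of the identity.

It follows that, for some $\delta>0$ and all large $R$, $\Psi_R(y)-\Psi_R(0)\ge b|y|^2$ on $|y|\le\delta$. The left side of (B.5) is then at least
$$bR^{-2}\int_{|\omega|\le\delta R}|\omega|^2\mu(d\omega)-C\bar\mu(\delta R).$$
Multiplying by $R^2$ and letting $R\to\infty$ gives $\int|\omega|^2d\mu=0$. Then $K_{taper}$ is identically 1, a contradiction.

*The integral condition.* It implies (3) by the Cauchy–Schwarz inequality on each cube. Conversely, the first step of the sufficiency proof shows that (3) implies $e^{-|x|^2/2}K_{taper}\in H^{2s}$. For compactly supported tapers this gives $K_{taper}\in H^{2s}$. ∎

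### Proof of Lemma 1

We expand $u_\omega$ in splines and discard the part of the expansion that does not affect its values on $S$. The count in Step 3 is the one familiar from compressed quadtrees. Decompositions of size $O(n)$ are also central to the Sobolev extension theory of Fefferman, Israel, and Luli (2014).

Let $B$ be the tensor product cardinal B-spline of order $r$. It vanishes outside $[0,r)^d$ and belongs to $H^{r-1}$. On each unit lattice cube it is a polynomial of degree less than $r$ in each variable. Put $B_{jk}(x)=2^{-j\nu}B(2^jx-k)$ for levels $j\ge0$ and $k\in\mathbb Z^d$.

*Step 1: the norm of a spline series.* Let $v_j=\sum_ka_{jk}B_{jk}$ and $w_j(\xi)=2^{2js}(1+2^{-j}|\xi|)^{2(r-1)}$. Scaling and the bounded overlap of supports give $\int w_j|\hat v_j|^2\le C\sum_k|a_{jk}|^2$. Since $0<s<r-1$, we have $\sum_j1/w_j(\xi)\le C\langle\xi\rangle^{-2s}$. The Cauchy–Schwarz inequality in $j$ then gives
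$$\Big\|\sum_{j,k}a_{jk}B_{jk}\Big\|_{H^s}^2\le C\sum_{j,k}|a_{jk}|^2 .\tag{B.6}$$

*Step 2: the coefficients of $u_\omega$.* We use three standard facts (de Boor and Fix 1973; Schumaker 2007). The spline spaces of successive levels are nested. Coefficients satisfy $\sup_k|a_k|\le C\|\sum_ka_kB(\cdot-k)\|_\infty$. Finally, there are local linear quasi-interpolants $\Pi_j$ into the level-$j$ space for which $\|u-\Pi_ju\|_\infty$ is at most $C2^{-jr}$ times the largest supremum norm of an $r$th derivative of $u$.

Define $J=J(\omega)$ by $2^J\le\langle\omega\rangle<2^{J+1}$, and write
$$u_\omega=\Pi_Ju_\omega+\sum_{j>J}(\Pi_j-\Pi_{j-1})u_\omega=\sum_{j\ge J}\sum_ka_{jk}(\omega)B_{jk}.$$
Set $a_{jk}(\omega)=0$ for $j<J$. With $\tau=2^{\nu-r}<1$, the three facts give
$$|a_{jk}(\omega)|\le C2^{J\nu}\tau^{j-J},\qquad j\ge J.\tag{B.7}$$

*Step 3: a rank bound.* Let $G_i$ be the set of $(j,k)$ for which $x_i$ is the first point of $S$ in the box $2^{-j}(k+[0,r)^d)$. The sets $G_i$ are disjoint, and each has at most $r^d$ indices per level. Splines whose index lies in no $G_i$ vanish on $S$. Let $L_i:\ell^2(G_i)\to\mathbb C^n$ send a coefficient sequence to the values on $S$ of its spline series. We claim that
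$$\sum_i\operatorname{rank}L_i\le Cn .\tag{B.8}$$

Call the cubes $2^{-j}(k+[0,1)^d)$ cells of level $j$. A cell *splits* if at least two of its $2^d$ children meet $S$. The number of cells meeting $S$ is at most $n$ at every level, and each splitting cell increases this number at the next level. So fewer than $n$ cells split.

Let $j_i$ be the first level at which $x_i$ is the first point of $S$ in its own cell. Boxes are unions of cells, so $G_i$ has no index of level below $j_i$. For $j\ge j_i$, let $\mathcal N_{ij}$ consist of the $(2r+1)^d$ level-$j$ cells within $r$ steps, in every coordinate, of the cell containing $x_i$.

For $(j,k)\in G_i$, the restriction of $B_{jk}$ to $S$ is a sum of polynomials multiplied by indicators of sets $S\cap Q$, with $Q\in\mathcal N_{ij}$. Hence $\operatorname{rank}L_i$ is at most $r^d$ times the number of distinct nonempty sets $S\cap Q$ with $Q\in\bigcup_{j\ge j_i}\mathcal N_{ij}$.

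If $j>j_i$, the parent of a cell in $\mathcal N_{ij}$ belongs to $\mathcal N_{i,j-1}$. A cell that meets $S$ contains the same points of $S$ as its parent, unless the parent splits. The number of distinct sets is therefore at most $(2r+1)^d+2^dn_i$, where $n_i$ counts the splitting cells in $\bigcup_{j\ge j_i}\mathcal N_{ij}$.

At a given level $j$, the points $x_i$ with $j_i\le j$ lie in distinct cells. Each splitting cell is thus counted for at most $(2r+1)^d$ values of $i$. So $\sum_in_i\le(2r+1)^dn$, which proves (B.8).

*Step 4: projection.* Let $a^{(i)}(\omega)$ be the restriction of the coefficients to $G_i$, and let $P_i$ be the orthogonal projection onto $(\ker L_i)^\perp$. The spline series with coefficients $P_ia^{(i)}(\omega)$ on each $G_i$, and 0 elsewhere, equals $u_\omega$ on $S$. By (A.2) and (B.6),
$$\|u_\omega\|_S^2\le C\sum_i\|P_ia^{(i)}(\omega)\|^2 .$$
Let $y$ be a unit vector in $\ell^2(G_i)$, with level-$j$ part $y_j$. By (B.7) and the bound on the number of indices per level,
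$$|(a^{(i)}(\omega),y)|^2\le C2^{2J\nu}\sum_{j\ge J}\tau^{j-J}\|y_j\|^2 .$$
Since $\lambda\{\omega:J(\omega)=J\}\le2^{-2J\nu}[\lambda]$, the $\lambda$-integral of the left side is at most $C[\lambda]$. Sum this over an orthonormal basis of the range of each $P_i$ and apply (B.8). ∎

### Two Further Lemmas

Fix $0\le\alpha<\beta<\min\{2,d\}$. Put $N=n^{1/d}$ and $\kappa(\xi)=\|e_\xi\|_S^2$. Appendix A gives $\int\kappa f=n$ and $\kappa(\xi)\le C\langle\xi\rangle^{2s}$, so that $\kappa f\le C$. Splitting the integral at $|\xi|=N$, we find
$$\int|\xi|^{-\beta}\kappa(\xi)f(\xi)\,d\xi\le CnN^{-\beta}.\tag{B.9}$$
This is in the spirit of the design-free bounds of Wang and Loh (2011) and Castruccio (2026). For an even integrable $g\ge0$, and for $M\ge1$, define
$$\Delta(g)=\frac1n\int|g-f|\,\kappa,\qquad\Lambda(M)=1+\int_{|\omega|\le M}\langle\omega\rangle^{2\nu+\beta}\mu(d\omega).$$
For $1\le M\le N$ we claim that
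$$\Delta(f_{\rho_0})+\frac1n\int\kappa\,d\mu_{\le M}+\Delta(f*\mu_{\le M})\le C\Lambda(M)N^{-\beta}+\bar\mu(M),\tag{B.10}$$
with $C$ independent of $M$.

The first term is handled by $|f_{\rho_0}-f|\le C|\xi|^{-\beta}f$ and (B.9). For the second, note that $\langle\omega\rangle^{2s}\le CnN^{-\beta}\langle\omega\rangle^{2\nu+\beta}$ when $|\omega|\le N$. For the third, symmetry gives
$$f*\mu_{\le M}-f=\int_{|\omega|\le M}\{\tfrac12f(\cdot+\omega)+\tfrac12f(\cdot-\omega)-f\}\,\mu(d\omega)-\bar\mu(M)f .$$
Integrate the modulus of the expression in braces against $\kappa(\xi)\,d\xi$. The region $|\xi|\ge2|\omega|$ contributes at most $CnN^{-\beta}|\omega|^\beta$, by (B.1) and (B.9). The remaining region contributes at most $C\langle\omega\rangle^{2s}$, because $\kappa$ has that bound there and $f$ is integrable. This proves (B.10).

*Lemma B.1.* If $\bar\mu(R)=o(R^{-2\nu-\alpha})$, then $E|\hat c_{n,j}(\rho)-\tilde c_n|=o(N^{-\alpha})$ uniformly over designs, for $j=1,2$. The same holds with $O$ in place of $o$.

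*Proof.* Lemma 1 with $u_\omega=e_\omega$, together with (A.3), gives $\int\kappa\,(f*\mu_{>N})\le Cn\varepsilon(N)$. By (B.10) with $M=N$,
$$\Delta(f*\mu)\le C\{\Lambda(N)N^{-\beta}+\varepsilon(N)\}.$$
The right side is $o(N^{-\alpha})$, because $\Lambda(N)\le C+C\int_0^Nt^{2\nu+\beta-1}\bar\mu(t)\,dt$. The tail of $\mu*\mu$ at $R$ is at most $2\bar\mu(R/2)$, so $\Delta(f*\mu*\mu)=o(N^{-\alpha})$ as well. Also $\Delta(f_{\rho_0})\le CN^{-\beta}$.

Let $g$ be any of $f_{\rho_0}$, $f*\mu$, and $f*\mu*\mu$. Put
$$\mathbf G_g=\mathbf V^{-1/2}\boldsymbol\Sigma[g]\mathbf V^{-1/2},\qquad Y(g)=\mathbf Z'\boldsymbol\Sigma[g]^{-1}\mathbf Z/n .$$
The matrix $\mathbf G_g-\mathbf I$ is the integral against $g-f$ of rank-one matrices with trace norm $\kappa(\xi)$. Its trace norm is therefore at most $n\Delta(g)$. Since $g\ge bf$, we have $\mathbf G_g\succeq b\mathbf I$, so the trace norm of $\mathbf G_g^{-1}-\mathbf I$ is at most $Cn\Delta(g)$. The covariance matrix of $\mathbf V^{-1/2}\mathbf Z$ is at most $C\mathbf I$, and hence
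$$E|Y(g)-\mathbf Z'\mathbf V^{-1}\mathbf Z/n|\le C\Delta(g).$$
Because $Y(f_{\rho_0})=\tilde c_n$ and $Y(f*\mu)=\hat c_{n,1}$, the case $j=1$ follows.

For $j=2$, take $g=f*\mu*\mu$. By (5), $\mathbf B=\mathbf A_2-\boldsymbol\Sigma[g]^{-1}\succeq0$. The trace identity in Appendix A gives $\operatorname{tr}(\mathbf A_2\mathbf V)=n$. Thus
$$E|\hat c_{n,2}-Y(g)|=\frac{c_0}{n}\operatorname{tr}(\mathbf B\mathbf V_{\rho_0})\le\frac Cn\operatorname{tr}(\mathbf B\mathbf V)=\frac Cn\operatorname{tr}(\mathbf I-\mathbf G_g^{-1})\le C\Delta(g).$$
This settles $j=2$. The argument for $O$ is the same. ∎

*Lemma B.2.* Put $\theta_n=n^{-1}\operatorname{tr}(\mathbf A_1\mathbf T)$. For any taper and $1\le M\le N$,
$$1-E\hat c_{n,1}/c_0\ge b\theta_n-C\{\Lambda(M)N^{-\beta}+\bar\mu(M)\},\qquad \operatorname{var}(\hat c_{n,2}-\tilde c_n)^{1/2}\ge b\theta_n-C/n,$$
where $b$ and $C$ do not depend on $M$.

*Proof.* Since $\mathbf V\succeq b\mathbf 1\mathbf 1'$,
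$$\mathbf V\circ\mathbf T=\boldsymbol\Sigma[f*\mu_{\le M}]+\mathbf V\circ\boldsymbol\Sigma[\mu_{>M}]\succeq\boldsymbol\Sigma[f*\mu_{\le M}]+b\mathbf T-b\boldsymbol\Sigma[\mu_{\le M}].$$
Multiply by $\mathbf A_1/n$ and take traces. By (A.1), $|\operatorname{tr}\{\mathbf A_1(\boldsymbol\Sigma[g]-\mathbf V)\}|\le Cn\Delta(g)$ for every $g$. Using this for $g=f*\mu_{\le M}$ and $g=f_{\rho_0}$ gives
$$1\ge E\hat c_{n,1}/c_0+b\theta_n-C\Big\{\Delta(f_{\rho_0})+\Delta(f*\mu_{\le M})+\frac1n\int\kappa\,d\mu_{\le M}\Big\}.$$
The first assertion now follows from (B.10).

For the second, $\hat c_{n,2}-\tilde c_n$ has variance $2c_0^2n^{-2}\sum_i(\ell_i-1)^2$, where $\ell_i$ are the eigenvalues of $\mathbf A_2\mathbf V_{\rho_0}$. Since $\mathbf 1'\mathbf A_2\mathbf 1=n\theta_n$,
$$\max_i\ell_i\ge\frac{\mathbf 1'\mathbf A_2\mathbf 1}{\mathbf 1'\mathbf V_{\rho_0}^{-1}\mathbf 1}\ge bn\theta_n .\qquad∎$$

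### Proof of Theorem 2

For any taper, (A.1) gives $\operatorname{var}(\hat c_{n,1})\le C/n$. So by (Q1),
$$\hat c_{n,1}-E\hat c_{n,1}\to0\quad\text{almost surely.}\tag{B.11}$$

*Part (a).* By monotonicity it suffices to treat the two fixed values $\rho=\rho_\pm$. Lemma B.1 with $\alpha=0$ shows that both estimators converge to $c_0$ in $L^1$. Together with (B.11), this settles $j=1$.

For $j=2$, let $M=n^{1/(4s)}$. We have
$$\hat c_{n,2}=\frac1n\int(e_\omega Z)_S^*\,\mathbf A_1\,(e_\omega Z)_S\,\mu(d\omega)=U_n+W_n,$$
where $U_n$ and $W_n$ are the contributions of $|\omega|\le M$ and $|\omega|>M$.

The term $U_n$ is a weighted sum of independent $\chi_1^2$ variables. By (A.1), the weights lie between 0 and $CM^{2s}/n=Cn^{-1/2}$. Their sum is at most $E\hat c_{n,2}\le C$. Hence $\operatorname{var}(U_n)\le Cn^{-1/2}$, and $U_n-EU_n\to0$ almost surely by (Q1).

It remains to show that $W_n\to0$ almost surely. Indeed, $U_n$ then tends to $c_0$ in probability, which forces $EU_n\to c_0$.

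Take a version of $Z$ that is continuous on $\mathbb R^d$. Let $\varphi$ be a smooth, even, compactly supported probability density, and let $Z_M$ be the convolution of $Z$ with $M^d\varphi(M\cdot)$. By (A.1),
$$W_n\le\frac Cn\int\|e_\omega Z_M\|_S^2\,\mu_{>M}(d\omega)+\frac Cn\int\|e_\omega(Z-Z_M)\|_S^2\,\mu_{>M}(d\omega).\tag{B.12}$$

Let $\chi\in C_c^\infty$ equal 1 on $D$. For $|\omega|>M$, the derivatives of $\chi e_\omega Z_M$ of order $m\le r$ are bounded by $CZ_{\max}\langle\omega\rangle^m$. Here $Z_{\max}<\infty$ is the supremum of $|Z|$ over a fixed compact set. By Lemma 1, the first term of (B.12) is at most $CZ_{\max}^2\varepsilon(M)$, which tends to 0.

The process $Z-Z_M$ is stationary, with spectral density
$$g_M(\xi)=c_0|1-\hat\varphi(\xi/M)|^2f_{\rho_0}(\xi)\le C\min\{1,|\xi|/M\}^2f(\xi).$$
Thus $[g_M]\le C$ and $\int g_M\le CM^{-\eta}$, where $\eta=\min\{1,\nu\}$. By Lemma 1 and (A.3), the second term of (B.12) has expectation
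$$\frac Cn\int\kappa\,(g_M*\mu_{>M})\le C\{\bar\mu(M)+M^{-\eta}\varepsilon(M)\}\le CM^{-\eta}.$$
That term is a nonnegative Gaussian quadratic form, so it tends to 0 almost surely by (Q1).

*Part (b).* We construct designs with $\liminf\theta_n>0$. With $r$ as in Lemma 1 and $h\in\mathbb R^d$, put
$$v_\lambda(h)=\int|e^{i\omega'h}-1|^{2r}\lambda(d\omega).$$
Since $r>\nu$, scaling gives $v_f(h)\asymp|h|^{2\nu}$ as $h\to0$. By (A.1) and the triangle inequality, $bv_f\le v_{f*\mu}\le C(v_f+v_\mu)$.

When $|\omega|>R$, the average of $|e^{i\omega'h}-1|^{2r}$ over the ball $|h|\le1/R$ is at least $b$. So the average of $v_\mu$ over this ball is at least $b\bar\mu(R)$. Because (4) fails, there are nonzero $h_l\to0$ with $v_\mu(h_l)\ge b|h_l|^{2\nu}$. It follows that
$$v_\mu(h_l)\ge b\,v_{f*\mu}(h_l).\tag{B.13}$$

Let $x_0$ be an interior point of $D$. The functions
$$\psi_l(\xi)=e^{i\xi'x_0}(e^{i\xi'h_l}-1)^r\big/v_{f*\mu}(h_l)^{1/2}$$
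are unit vectors in $L^2(f*\mu)$. They satisfy $|\psi_l(\xi)|\le C|\xi|^r|h_l|^{r-\nu}$, so they tend to 0 uniformly on compact sets, and hence weakly. Passing to a subsequence, we may assume that $|(\psi_l,\psi_m)|\le2^{-l-m}$ for $l\ne m$. We may also assume that $x_0+h_l,\dots,x_0+rh_l$ all lie in $D$.

Let $(y_l)$ be a dense sequence in $D$. List $x_0$ and then, for $l=1,2,\dots$, the points $x_0+h_l,\dots,x_0+rh_l,y_l$, omitting repetitions. Let $S_n$ consist of the first $n$ points listed.

Put $L=\lfloor(n-1)/(r+1)\rfloor$. Each of $\psi_1,\dots,\psi_L$ is a real linear combination of the functions $e^{i\xi'x}$, $x\in S_n$. Let $\mathbf H$ be the $n\times L$ matrix of coefficients. Then $\mathbf H'(\mathbf V\circ\mathbf T)\mathbf H$ is the Gram matrix of these vectors, so it is at most $2\mathbf I$. Equivalently, $\mathbf A_1\succeq\mathbf H\mathbf H'/2$. By (B.13),
$$\theta_n\ge\frac{\operatorname{tr}(\mathbf H'\mathbf T\mathbf H)}{2n}=\frac1{2n}\sum_{l\le L}\frac{v_\mu(h_l)}{v_{f*\mu}(h_l)}\ge\frac{bL}{n}.$$
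So $\liminf\theta_n>0$. The matrices $\mathbf A_1$ for two values of $\rho$ are bounded by constant multiples of each other, so the same designs work for every $\rho$.

In the first bound of Lemma B.2, let $n\to\infty$ and then $M\to\infty$. This gives $\limsup E\hat c_{n,1}<c_0$, and (B.11) yields the assertion about $\hat c_{n,1}$. If $\hat c_{n,2}$ converged in probability to a constant, so would $\hat c_{n,2}-\tilde c_n$. Its variance would then tend to 0 by (Q2), contradicting the second bound of Lemma B.2. ∎

### Proof of Theorem 3

Part (a) follows from Lemma B.1 at $\rho_-$ and $\rho_+$, by monotonicity. It also gives the upper bound in part (b).

For the lower bound, constants may also depend on the separation constant. We first show that $\theta_n\ge bN^{-\alpha}$ for large $n$. Outside a bounded set, $f_{taper}\le Cf$. Also $f*f\le Cf$, since one of $|\omega|$ and $|\xi-\omega|$ is at least $|\xi|/2$. Thus $f*\mu\le Cf$, and so $\theta_n\ge bn^{-1}\int\kappa\,d\mu$.

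Interpolate $e_\xi$ on $S$ by $n$ disjoint smooth bumps of width proportional to $1/N$. The interpolant has squared $H^m$ norm at most $CnN^{2m-d}$ for $m=0$ and $m=r$. By Hölder's inequality the same holds for $m=s$. So $\kappa\le CnN^{2\nu}$ everywhere, by (A.2).

Consequently, $\int_{|\xi|>LN}\kappa f\le CnL^{-2\nu}\le n/4$ for a large fixed $L$. Choose $R_0$ such that $f_{taper}\ge b|\xi|^{-\alpha}f$ for $|\xi|>R_0$. Since $\kappa f\le C$, the region $|\xi|\le R_0$ contributes at most $n/4$ to $\int\kappa f=n$ for large $n$. Therefore
$$\theta_n\ge\frac bn(LN)^{-\alpha}\int_{R_0<|\xi|\le LN}\kappa f\ge bN^{-\alpha}.$$

Apply Lemma B.2 with $M=\delta N$ for a fixed $\delta\in(0,1)$. For large $n$ we have $\Lambda(M)N^{-\beta}\le C\delta^{\beta-\alpha}N^{-\alpha}$, and $\bar\mu(M)=o(N^{-\alpha})$. Taking $\delta$ small gives $E(\tilde c_n-\hat c_{n,1})\ge bN^{-\alpha}$.

Since $\alpha<d$, the same lemma gives $\operatorname{var}(\hat c_{n,2}-\tilde c_n)^{1/2}\ge bN^{-\alpha}$ for large $n$. The moment inequality in Appendix A converts this to $E|\hat c_{n,2}-\tilde c_n|\ge bN^{-\alpha}$. ∎

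### Proof of Corollary 1

Under (3), the Cauchy–Schwarz inequality over the unit cubes meeting $\{|\omega|>R\}$ gives $\bar\mu(R)=o(R^{-2s+d/2})=o(R^{-2\nu-d/2})$.

For $d\le3$ we have $d/2<\min\{2,d\}$. Theorem 3(a) with $\alpha=d/2$ shows that $\sqrt n\{\hat c_{n,j}(\hat\rho_n)-\tilde c_n\}\to0$ in $L^1$. Then (6) follows from the central limit theorem for $\chi_n^2$.

Now suppose that (6) holds at a fixed $\rho$. By (Q2), $\sqrt n(E\hat c_{n,j}-c_0)\to0$ and $n\operatorname{var}(\hat c_{n,j})\to2c_0^2$. The covariance formula for Gaussian quadratic forms gives $n\operatorname{cov}(\hat c_{n,j},\tilde c_n)=2c_0E\hat c_{n,j}\to2c_0^2$. Hence $nE(\hat c_{n,j}-\tilde c_n)^2\to0$. This contradicts Theorem 3(b) when $\alpha\le d/2$. ∎

## REFERENCES

Anderes, E. (2010), "On the Consistent Separation of Scale and Variance for Gaussian Random Fields," *The Annals of Statistics*, 38, 870–893.

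Bolin, D., and Kirchner, K. (2023), "Equivalence of Measures and Asymptotically Optimal Linear Prediction for Gaussian Random Fields With Fractional-Order Covariance Operators," *Bernoulli*, 29, 1476–1504.

Castruccio, S. (2026), "Efficient Estimation for Gaussian Fields Under Infill Asymptotics: A Unified Theory," arXiv:2612.19977.

Choi, M.-D. (1974), "A Schwarz Inequality for Positive Linear Maps on C\*-Algebras," *Illinois Journal of Mathematics*, 18, 565–574.

de Boor, C., and Fix, G. J. (1973), "Spline Approximation by Quasiinterpolants," *Journal of Approximation Theory*, 8, 19–45.

Du, J., Zhang, H., and Mandrekar, V. S. (2009), "Fixed-Domain Asymptotic Properties of Tapered Maximum Likelihood Estimators," *The Annals of Statistics*, 37, 3330–3361.

Fefferman, C., Israel, A., and Luli, G. K. (2014), "Sobolev Extension by Linear Operators," *Journal of the American Mathematical Society*, 27, 69–145.

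Furrer, R., Genton, M. G., and Nychka, D. (2006), "Covariance Tapering for Interpolation of Large Spatial Datasets," *Journal of Computational and Graphical Statistics*, 15, 502–523.

Ibragimov, I. A., and Rozanov, Y. A. (1978), *Gaussian Random Processes*, New York: Springer.

Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge, U.K.: Cambridge University Press.

Kaufman, C. G., Schervish, M. J., and Nychka, D. W. (2008), "Covariance Tapering for Likelihood-Based Estimation in Large Spatial Data Sets," *Journal of the American Statistical Association*, 103, 1545–1555.

Kaufman, C. G., and Shaby, B. A. (2013), "The Role of the Range Parameter for Estimation and Prediction in Geostatistics," *Biometrika*, 100, 473–484.

Pillai, N. S. (2026), "Microergodicity Implies Orthogonality of Matérn Fields on Bounded Domains in $\mathbb R^4$," arXiv:2603.23959.

Schumaker, L. L. (2007), *Spline Functions: Basic Theory* (3rd ed.), Cambridge, U.K.: Cambridge University Press.

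Shaby, B., and Ruppert, D. (2012), "Tapered Covariance: Bayesian Estimation and Asymptotics," *Journal of Computational and Graphical Statistics*, 21, 433–452.

Simas, A. B., and Wallin, J. (2026), "Local Asymptotic Normality for Spectral-Tail Likelihoods Under Fixed-Domain Sampling," arXiv:2610.09105.

Stein, M. L. (2013), "Statistical Properties of Covariance Tapers," *Journal of Computational and Graphical Statistics*, 22, 866–885.

Wang, D., and Loh, W.-L. (2011), "On Fixed-Domain Asymptotics and Covariance Tapering in Gaussian Random Field Models," *Electronic Journal of Statistics*, 5, 238–269.

Wendland, H. (1998), "Error Estimates for Interpolation by Compactly Supported Radial Basis Functions of Minimal Degree," *Journal of Approximation Theory*, 93, 258–272.

Zhang, H. (2004), "Inconsistent Estimation and Asymptotically Equal Interpolations in Model-Based Geostatistics," *Journal of the American Statistical Association*, 99, 250–261.
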